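# Exponential and Factorial Lower Bounds for Learning Typed Pattern Languages with Type Witnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines, up to constants in the exponent, the worst-case size of characteristic sets of positive examples for non-erasing typed pattern languages over a fixed finite collection of types. Geilke and Zilles stated that these languages are polynomially learnable whenever the collection has a *short type witness*. We disprove this statement. For two finite types with a short type witness, every learner needs $2^{\Omega(n)}$ examples for some patterns of length at most $n$. For two regular types with a type witness that is not short, every learner needs $2^{\Omega(n\log n)}$ examples. Both bounds hold over a binary alphabet and without any restriction on running time, and we prove matching upper bounds. The upper bound $2^{O(n\log n)}$ needs no witness, so type witnesses alone do not improve the worst case for patterns with terminals. Polynomial learnability is restored if the witness is short and each type has two shortest words with different last letters.

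## 1 Introduction

Angluin's pattern languages [1] are a standard example of what can be learned from positive data. A pattern consists of terminals and variables, and it generates words through non-empty substitutions for the variables. Lange and Wiehagen [9] showed that a pattern can be reconstructed in polynomial time from the shortest words it generates.

In Koshiba's typed patterns [7], each variable ranges over a prescribed language, its type. To carry Lange and Wiehagen's method over to this setting, Geilke and Zilles [3] introduced *type witnesses*. These are two words per type, subject to conditions that make them recognizable. A witness is *short* if these words have minimum length in their types. The measure of data efficiency is the size of a *characteristic set*, a set of examples whose presence in the data guarantees a correct hypothesis. For a finite collection of decidable types, two main results are stated in [3]. A type witness makes the terminal-free patterns polynomially learnable [3, Theorem 9]. A short type witness makes all patterns polynomially learnable [3, Theorem 14]. In both cases the proposed characteristic sets have linear size.

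It is natural to ask whether the two statements can be merged, so that any type witness suffices for all patterns. We show that they cannot, and that the second statement is itself false. Over the binary alphabet, we construct

- two finite types with a short type witness for which every learner needs $2^{n-1}$ examples for some pattern of length $2n$ (Theorem 6),
- two regular types with a type witness for which every learner needs $n!/2$ examples for some pattern of length $14n+2$ (Theorem 8).

Together with the upper bounds of Section 5, this gives the following picture for patterns of length at most $n$. Each upper bound holds for every finite collection of non-empty decidable types satisfying the assumption, with constants depending on the collection. Each lower bound holds for one fixed collection and every learner.

| Assumption on the collection | Size of characteristic sets |
|---|---|
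| none | $2^{\Theta(n\log n)}$ |
| type witness, even with different last letters in each pair | $2^{\Theta(n\log n)}$ |
| short type witness | $2^{\Theta(n)}$ |
| short type witness with different last letters in each pair | at most $n+1$, for a polynomial-time learner |

Lower bounds on characteristic sets are known for other representations. De la Higuera's negative results [4] concern the total length of the examples. Closest to ours is the exponential bound of Bex, Gelade, Neven and Vansummeren [2, Theorem 3.2] on the number of examples for deterministic regular expressions over a growing alphabet. They use nested unions to delete a chosen word from a language. Kuriyama [8] applies such deletions to multiple context-free grammars. For *erasing* patterns with a reversal relation over a binary alphabet, Mousawi and Zilles [10] show that positive characteristic sets need not exist. We know of no published superpolynomial lower bound on the number of examples for non-erasing patterns over a fixed finite collection of types.

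The counting step in our proofs is a variant of an argument by Kirkpatrick, Simon and Zilles [6]. The idea of letting one pattern express a disjunction of conditions goes back to Jiang, Salomaa, Salomaa and Yu [5]. Our contribution lies in the constructions. Using only concatenation, repeated variables and two fixed types, they delete any one of $2^n$, or even $n!$, disjoint sets from a common language.

## 2 Preliminaries and Background

Throughout, $\Sigma$ is a finite alphabet with at least two letters, $|u|$ is the length of a word $u$, and $[n]=\{1,\dots,n\}$. A *factor* is a contiguous subword. Concatenation of words and of languages is written as juxtaposition.

### 2.1 Typed Pattern Languages

A *type* is a non-empty decidable subset of $\Sigma^+$. Let $\mathcal T$ be a finite set of types. A *type word* is a word belonging to some type in $\mathcal T$.

A *$\mathcal T$-typed pattern* $p$ is a non-empty string of terminals from $\Sigma$ and variables, together with a type from $\mathcal T$ for each variable. We identify patterns that differ only in the names of their variables. A *substitution* is a homomorphism $\theta$ that fixes the terminals and maps each variable to a word of its type. The language $L(p)$ consists of all words $\theta(p)$.

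We write $M(p)$ for the set of shortest words in $L(p)$. These are exactly the words obtained by giving each variable a shortest word of its type. Hence each symbol of $p$ occupies a fixed interval of positions in the words of $M(p)$.

### 2.2 Learnability

A *learner* is any mapping from finite sets of words to descriptions of languages. Our lower bounds do not require it to be computable, to be consistent with its input, or to return patterns.

**Definition 1 (cf. [3, 4]).** *A finite set $S\subseteq L$ is* characteristic *for $L$ with respect to a learner if the learner returns a description of $L$ on every finite $S'$ with $S\subseteq S'\subseteq L$. A class of $\mathcal T$-typed patterns is* polynomially learnable from positive data *if some learner runs in time polynomial in the total length of its input and has, for each $p$ in the class, a characteristic set for $L(p)$ of cardinality polynomial in $|p|$.*

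The following lemma adapts the degree bound for non-clashing teaching in [6].

**Lemma 2.** *Let $L_1,\dots,L_N$ be distinct languages such that each word in their union is missing from at most one of them. For every learner and every $k\ge0$, at most $2k+1$ of these languages have a characteristic set with at most $k$ elements. In particular, if $N$ is even, one of them has no characteristic set with fewer than $N/2$ elements.*

*Proof.* Suppose that $L_1,\dots,L_r$ have characteristic sets $S_1,\dots,S_r$ with at most $k$ elements each. For $i\ne j$, the set $S_i\cup S_j$ is not contained in $L_i\cap L_j$, as otherwise the learner's output on it would describe both languages. So $S_i$ contains a word outside $L_j$, or $S_j$ contains a word outside $L_i$. Each element of $S_i$ serves in this way for at most one $j$. Thus $r(r-1)/2\le rk$, which gives $r\le 2k+1$. □

## 3 Type Witnesses

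**Definition 3 (Geilke and Zilles [3]).** *Let $\omega_1,\omega_2:\mathcal T\to\Sigma^+$, and call their values* witness words. *The pair $(\omega_1,\omega_2)$ is a* type witness *for $\mathcal T$ if the following hold.*

1. *For each $t\in\mathcal T$, the words $\omega_1(t)$ and $\omega_2(t)$ are distinct, lie in $t$, and lie in no other type.*
2. *A witness word that is a prefix of $\alpha w_1\cdots w_m$, where $\alpha\in\Sigma^*$ and $w_1,\dots,w_m$ are type words, is a prefix of $\alpha w_1$.*
3. *No type word is a proper suffix of a witness word.*
4. *No witness word is a proper prefix of a witness word.*

*The witness is* short *if $\omega_1(t)$ and $\omega_2(t)$ are shortest words of $t$ for each $t\in\mathcal T$.*

We verify Condition 2 by the following criterion.

**Lemma 4.** *Condition 2 holds if every occurrence of a type word in a witness word is either a suffix or is followed by a letter with which no type word begins.*

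*Proof.* Suppose a witness word $w$ is a prefix of $\alpha w_1\cdots w_m$ but not of $\alpha w_1$. Then $m\ge2$ and $\alpha w_1$ is a proper prefix of $w$. So an occurrence of $w_1$ in $w$ is followed by the first letter of $w_2$. □

Definition 3 compares types only with one another. It does not account for the terminals that a pattern can place around a variable. As a result, short witnesses can be manufactured by padding.

**Proposition 5.** *Let each type in $\mathcal T=\{t_1,\dots,t_r\}$ have at least two shortest words. Over an alphabet with two additional letters, there are a collection $\mathcal T'$ with a short type witness and an injective homomorphism $h$ with the following property. For every $\mathcal T$-typed pattern $p$ there is a $\mathcal T'$-typed pattern $p'$ of length $O(|p|)$ such that $L(p')=h(L(p))$.*

*Proof.* Let $\langle$ and $\rangle$ be new letters, and put
$$h(\sigma)=\langle^{r+1}\,\sigma\,\rangle^{r+1},\qquad t_i'=\{v\mid \langle^{r+1-i}\,v\,\rangle^{r+1-i}\in h(t_i)\}.$$
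To obtain $p'$, apply $h$ to the terminals of $p$. Then replace each variable $x$ of type $t_i$ by $\langle^{r+1-i}x\,\rangle^{r+1-i}$, where $x$ now has type $t_i'$.

Choose two shortest words of each $t_i'$ as witness words. Every word of $t_i'$ contains a letter of $\Sigma$, begins with exactly $i$ opening brackets, and ends with exactly $i$ closing brackets. So the types are disjoint. Moreover, a type word that is a prefix or suffix of a witness word has the same type as that word, and hence is not shorter. This gives Conditions 1, 3 and 4. An occurrence of a type word in a witness word is a suffix or is followed by $\rangle$, so Lemma 4 gives Condition 2. □

Both constructions below use padding of this kind, arranged so that two letters suffice.

## 4 Lower Bounds for Learning Typed Pattern Languages

In this section $\Sigma=\{0,1\}$. The same types and patterns work over every larger alphabet. Our first theorem concerns short witnesses.

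**Theorem 6.** *There is a collection $\mathcal T$ of two finite types with a short type witness such that the following holds. For every learner and every $n\ge1$, there is a $\mathcal T$-typed pattern of length $2n$, without repeated variables, whose language has no characteristic set with fewer than $2^{n-1}$ elements. In particular, the $\mathcal T$-typed patterns are not polynomially learnable from positive data.*

The proof rests on an identity for finite languages. For $\sigma\in\Sigma$, let
$$A_\sigma=\{u\in\Sigma^+\mid |u|\le4\}\setminus\{\sigma0,\sigma1\}.$$

**Lemma 7.** *For every $w=\sigma_1\cdots\sigma_n\in\Sigma^n$ with $n\ge1$,*
$$A_{\sigma_1}\cdots A_{\sigma_n}=\{u\in\Sigma^+\mid n\le|u|\le4n\}\setminus\{w0,w1\}.$$

*Proof.* All words in the product have length between $n$ and $4n$. Let $|u|=n+e$ with $0\le e\le3n$.

If $e\ge2$, then $e$ is a sum of $\lceil e/3\rceil\le n$ numbers from $\{2,3\}$. So for every $e\ne1$ we can cut $u$ into $n$ factors of lengths in $\{1,3,4\}$. All words of these lengths lie in $A_0\cap A_1$, so $u$ lies in the product.

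If $e=1$, then in any division of $u$ into $n$ non-empty factors, one factor has length two and the others have length one. If the long factor is the $i$-th, it begins with the $i$-th letter of $u$. It lies in $A_{\sigma_i}$ exactly when this letter differs from $\sigma_i$. Hence $u$ lies in the product unless it begins with $w$. □

*Proof of Theorem 6.* Let $h(\sigma)=0\sigma\sigma1$, and let $\mathcal T=\{t_0,t_1\}$, where
$$t_0=\{v\mid v1\in h(A_0)\},\qquad t_1=\{v\mid 0v\in h(A_1)\}.$$
The shortest words of $t_0$ are $000$ and $011$. Those of $t_1$ are $001$ and $111$. Take these four distinct words as witness words. All other type words are longer, so Conditions 1, 3 and 4 hold. A type word can occur in a witness word only as the whole word, so Lemma 4 gives Condition 2. Thus $\mathcal T$ has a short type witness.

For $w=\sigma_1\cdots\sigma_n$, let $p_w=P_1\cdots P_n$, where $x_i$ has type $t_{\sigma_i}$ and
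$$P_i=\begin{cases}x_i1,&\text{if }\sigma_i=0,\\ 0x_i,&\text{if }\sigma_i=1.\end{cases}$$
Then $L(p_w)=h(A_{\sigma_1}\cdots A_{\sigma_n})$. Since $h$ is injective, Lemma 7 shows that these $2^n$ languages are distinct and that each word in their union is missing from at most one of them. Lemma 2 completes the proof. □

*Remark.* Theorem 6 contradicts [3, Theorem 14]. Step 2 of the algorithm given there declares a position to be a terminal whenever all shortest words agree on it. Such a position can, however, lie inside a variable. Theorem 6 shows that no other algorithm can close this gap.

The extension in [3, Theorem 15] fails as well. It additionally assumes efficient translations between indices and witness pairs, and these exist for $\{t_0,t_1\}$. Our examples do not contradict the terminal-free result [3, Theorem 9]. Applied to $\{A_0,A_1\}$, Lemmas 2 and 7 show that its witness assumption cannot be dropped.

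The patterns $p_w$ hide one bit in the type of each variable. Without shortness, a pattern can hide a whole permutation in the way its variables are repeated.

**Theorem 8.** *There is a collection $\mathcal T$ of two regular types with a type witness such that the following hold.*

1. *All witness words have the same length, and the two witness words of each type end in different letters.*
2. *For every learner and every $n\ge2$, there is a $\mathcal T$-typed pattern of length $14n+2$, in which each variable occurs at most twice, whose language has no characteristic set with fewer than $n!/2$ elements.*

We first work over $\Gamma=\{a,b,c\}$ and encode into $\Sigma$ at the end. A *block* of a word is a maximal run of $a$'s that has length at least five. Let
$$B=\{a^v\mid v\ge5\},\qquad R=\{a^v\mid v\ge3\}.$$
Let $D$ be the set of non-empty words that neither begin nor end with $a$ and have no factor $a^5$. Consider a word that has $r$ blocks and begins with $b$ or $c$. It lies in $(DB)^r$ if it ends with a block, and in $(DB)^rD$ if it ends with $b$ or $c$.

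Let $F$ be the set of words that do not begin with $a$ and have $ca^5b$ or $ca^5c$ as a suffix. Our two types are the regular languages
$$Z=Da\cup F,\qquad E=a^+\ \cup\ a^3DR\ \cup\ R(DB)^+DR\ \cup\ \{ba^5b,\ ba^5c\}.$$
The set $F$ and the last two words of $E$ are needed only for the type witness.

Fix a permutation $\pi$ of $[n]$ and put $\pi(n+1)=n+1$. Define the injective map $f:[n]\to[n+1]$ by $f(\pi(k))=\pi(k+1)$. It has no fixed point. Let
$$g(i)=\begin{cases}f(i),&\text{if }f(i)<i,\\ f(i)-1,&\text{if }f(i)>i.\end{cases}$$
Then $g$ maps $[n]$ to $[n]$, and each value has at most two preimages. Define
$$q_\pi=C_1\cdots C_n\,z_{n+1},\qquad C_j=z_j\,x_j\,s_j\,y_j\,y_j'.$$
The variables $z_j$ have type $Z$, and the variables $x_j$ and $s_j$ have type $E$. We call $C_j$ a *cell*. The symbols $y_j,y_j'$ are its two *slots*. They are filled with the variables $x_i$ for which $g(i)=j$, one slot each, and any remaining slot holds the terminal $a$. So each $x_i$ occurs exactly twice, and every other variable occurs once.

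A cell can freely produce one block, or three or more. To produce two blocks by means of $a^3DR$, it must store the length of the first in $x_i$. The second occurrence of $x_i$ must then fit into another block.

To make this precise, let
$$U=(DB)^n\big((DB)^*Da\cup F\big).$$
The critical words of $U$ are those of the form
$$u=d_1a^{v_1}\cdots d_{n+1}a^{v_{n+1}}d_{n+2}\,a,\qquad d_j\in D,\quad v_j\ge5.\tag{1}$$
The numbers $v_j$ are the lengths of the blocks of $u$, so they are determined by $u$. Let $H_\pi$ be the set of words (1) with $v_i>v_{f(i)}$ for all $i\in[n]$, that is, with
$$v_{\pi(1)}>v_{\pi(2)}>\dots>v_{\pi(n)}>v_{n+1}.$$
The sets $H_\pi$ are pairwise disjoint.

For $i\in[n]$, the *$i$-division* of a word (1) assigns

- $d_ja^{v_j}$ to the cell $C_j$ for $j<i$,
- $d_ia^{v_i}d_{i+1}a^{v_{i+1}}$ to the cell $C_i$,
- $d_{j+1}a^{v_{j+1}}$ to the cell $C_j$ for $j>i$,
- $d_{n+2}a$ to $z_{n+1}$.

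By the definition of $g$,
$$\text{in the $i$-division, the last block assigned to $C_{g(i)}$ is block number $f(i)$.}\tag{2}$$

The next three lemmas show that $L(q_\pi)$ is $U$ with a non-empty subset of $H_\pi$ removed.

**Lemma 9.** $L(q_\pi)\subseteq U$.

*Proof.* Let $\theta$ be a substitution. We first show that each $\theta(C_j)$ contains $a^5$. This is clear if a variable of $C_j$ is mapped into $F\cup\{ba^5b,ba^5c\}$. Otherwise $\theta(z_j)$ ends with $a$, and the image of each of the other four symbols either lies in $a^+$ or begins and ends with $a^3$. Then $\theta(z_jx_j)$ ends with $a^2$, and $\theta(y_jy_j')$ begins with $a^2$. Since $\theta(s_j)$ lies in $a^+$ or begins with $a^3$, the factor $a^5$ occurs.

Each $\theta(z_j)$ begins with $b$ or $c$, so no block crosses the boundary of a cell. Hence the first $n$ blocks of $\theta(q_\pi)$ lie within $\theta(C_1\cdots C_n)$. Cut $\theta(q_\pi)$ after its $n$-th block. The first part lies in $(DB)^n$. The second part begins with $b$ or $c$ and has $\theta(z_{n+1})$ as a suffix. It lies in $F$ if $\theta(z_{n+1})\in F$, and in $(DB)^*Da$ otherwise. □

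**Lemma 10.** $U\setminus H_\pi\subseteq L(q_\pi)$.

*Proof.* First map every $x_j$ to $a$. The cells can then be filled independently. A cell $C_j$ produces any $da^v\in DB$ through $z_j\mapsto da$ and $s_j\mapsto a^{v-4}$. For $k\ge3$, it produces any $d_1a^{v_1}\cdots d_ka^{v_k}\in(DB)^k$ through
$$z_j\mapsto d_1a,\qquad s_j\mapsto a^{v_1-2}d_2a^{v_2}\cdots d_ka^{v_k-2}\in R(DB)^+DR.$$
So $L(q_\pi)$ contains $(DB)^nF$, as well as $(DB)^rDa$ for $r=n$ and for all $r\ge n+2$.

It remains to generate a word $u$ of the form (1) that satisfies $v_i\le v_{f(i)}$ for some $i\in[n]$. We realize its $i$-division. Map $x_i$ to $a^{v_i-4}$ and every other $x_j$ to $a$. Let $e_j$ be the total length of the images of the two slots of $C_j$. Then $e_{g(i)}=v_i-3$, and $e_j=2$ for $j\ne g(i)$.

Let $m_j$ be the length of the last block assigned to $C_j$. We have $m_j\ge e_j+3$ for all $j$. For $j\ne g(i)$ this says $m_j\ge5$. For $j=g(i)$ it says $v_{f(i)}\ge v_i$, by (2).

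Map each $z_j$ to $da$, where $d$ is the first of the words $d_1,\dots,d_{n+2}$ in the part assigned to $C_j$ (or to $z_{n+1}$). Finally, put
$$s_i\mapsto a^3d_{i+1}a^{m_i-e_i}\in a^3DR,\qquad s_j\mapsto a^{m_j-e_j-2}\in a^+\quad(j\ne i).$$
The first block produced by $C_i$ has length $1+(v_i-4)+3=v_i$. The last block produced by each $C_j$ has length $m_j$. So this substitution generates $u$. □

**Lemma 11.** $H_\pi\not\subseteq L(q_\pi)$.

*Proof.* Choose $u=ba^{v_1}\cdots ba^{v_{n+1}}ba\in H_\pi$, and suppose that $\theta(q_\pi)=u$. The word $u$ has no factor in $F$, and its only factor in $D$ is $b$. Hence $\theta(z_j)=ba$ for all $j$.

This accounts for $n+1$ of the $n+2$ occurrences of $b$. The remaining one comes from a variable of type $E$ that occurs only once, say $s_i$. The image of $s_i$ has exactly one letter other than $a$, so $\theta(s_i)\in a^3bR$. All other variables of type $E$ are mapped into $a^+$. Therefore $\theta$ realizes the $i$-division of $u$, and
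$$v_i=|\theta(x_i)|+4.$$

By (2), block number $f(i)$ contains the images of both slots of $C_{g(i)}$. These have total length at least $|\theta(x_i)|+1$. The block also contains at least three letters before the slots. They come from $z_{g(i)}x_{g(i)}s_{g(i)}$ if $g(i)\ne i$, and from the end of $\theta(s_i)$ if $g(i)=i$. Thus $v_{f(i)}\ge|\theta(x_i)|+4=v_i$, contradicting $u\in H_\pi$. □

*Proof of Theorem 8.* Define an injective homomorphism by
$$h(a)=100111,\qquad h(b)=100110,\qquad h(c)=100101.$$
For $u\in\Gamma^+$, let $\hat u$ be $h(u)$ without its first letter. Let $\mathcal T$ consist of the regular languages $\hat Z=\{\hat u\mid u\in Z\}$ and $\hat E=\{\hat u\mid u\in E\}$.

The witness words of $\hat Z$ are the words $\hat w$ with $w\in\{ca^5b,ca^5c\}$. Those of $\hat E$ are the words $\hat w$ with $w\in\{ba^5b,ba^5c\}$. All four have the same length, and in each pair one word ends in $0$ and the other in $1$. This gives Statement 1 and Condition 4.

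In a concatenation of code words, $00$ occurs only in the second and third positions of a code word. Every $\hat u$ begins with $00$ and has length $6|u|-1$. So an occurrence of $\hat u$ in $\hat w$ arises from an occurrence of $u$ in $w$, and it ends at the end of a code word. It is therefore a suffix or is followed by $1$. Lemma 4 gives Condition 2.

Every word of $Z\cup E$ that ends in $b$ or $c$ has length at least seven. Those of length seven are the four words chosen above, and each of them lies in just one of $Z$ and $E$. By the preceding paragraph, this gives Conditions 1 and 3.

Obtain $p_\pi$ from $q_\pi$ by replacing each terminal $a$ by $h(a)$ and each variable $x$ by $1x$, with the corresponding encoded type. Then $L(p_\pi)=h(L(q_\pi))$. Since $q_\pi$ has $4n+1$ variable occurrences and $n$ terminals, $|p_\pi|=2(4n+1)+6n=14n+2$.

The sets $H_\pi$ are pairwise disjoint subsets of $U$. By Lemmas 9 and 10, each word in the union of the $n!$ languages $L(q_\pi)$ is missing from at most one of them. By Lemmas 10 and 11, these languages are distinct. Both properties are preserved by $h$, so Lemma 2 yields Statement 2. □

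By the first assertion of Lemma 2, the hard targets in both theorems are the rule within the constructed families. Any learner identifies at most $2k+1$ of the $2^n$, or $n!$, languages from characteristic sets of size at most $k$.

## 5 Complements to the Presented Results

We now show that both lower bounds are optimal up to the constant in the exponent. We then give a corrected version of [3, Theorem 14].

### 5.1 Matching Upper Bounds

The learner below searches through all candidates, in the manner of [2, Theorem 3.1]. It is not efficient.

**Theorem 12.** *For every finite collection $\mathcal T$ of types, there is a computable learner for which the language of each $\mathcal T$-typed pattern of length $n\ge2$ has a characteristic set of cardinality $2^{O(n\log n)}$. If each type has at least two shortest words, in particular if $\mathcal T$ has a short type witness, the bound improves to $2^{O(n)}$.*

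*Proof.* Let $S\ne\emptyset$ be the input, and let $m$ and $m'$ be the least and greatest lengths of its words. Call a pattern $q$ a *candidate* if $S\subseteq L(q)$ and the words of $M(q)$ have length $m$. Candidates have length at most $m$, so they can be listed. The learner returns a candidate for which
$$\big(\,|M(q)|,\ \ |L(q)|,\ \ |\{u\in L(q)\mid |u|\le m'\}|\,\big)$$
is lexicographically least, where the second entry may be $\infty$. If $S$ is empty or there is no candidate, it returns a default pattern. The triple is computable: since $\mathcal T$ is fixed, the learner can store which types are finite and list their words.

Let $p$ be a target of length $n$. Its shortest words have length $m=O(n)$. Let $Q$ be the set of patterns $q$ with $M(q)=M(p)$. Let $S_p$ consist of

- all words of $M(p)$,
- one word of $L(p)\setminus L(q)$ for each $q\in Q$ for which this set is non-empty,
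- if $L(p)$ is infinite, a word of $L(p)$ that is at least as long as a shortest word of $L(q)\setminus L(p)$, for each $q\in Q$ for which this set is non-empty.

Suppose $S_p\subseteq S\subseteq L(p)$. Then $p$ is a candidate, and every candidate $q$ satisfies $M(q)\supseteq M(p)$. So the returned pattern $q$ lies in $Q$, and consequently $L(q)\supseteq L(p)$. If this inclusion were proper, the triple of $q$ would exceed that of $p$. It would do so in the second entry if $L(p)$ is finite, and in the third otherwise. Hence $S_p$ is characteristic.

We have $|S_p|\le|\Sigma|^m+|Q|+1$. Counting all patterns of length at most $m$ gives $|Q|\le m(|\Sigma|+m|\mathcal T|)^m$, which proves the first bound.

Now let each type have at least two shortest words. The *skeleton* of $q$ is the string obtained by replacing each variable with the name of its type. It determines the interval that each symbol occupies in the words of $M(q)$. Two variable occurrences of the same type belong to the same variable exactly when their intervals have equal contents in every word of $M(q)$. So a member of $Q$ is determined by its skeleton, and $|Q|\le m(|\Sigma|+|\mathcal T|)^m=2^{O(n)}$. □

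If all types are finite, then $|L(p)|=2^{O(|p|)}$, and the same bound holds for $S_p\subseteq L(p)$. So Theorem 8 requires an infinite type.

### 5.2 Restoring Polynomial Learnability

Condition 3 concerns suffixes, which suggests reading the examples from right to left. This works as long as the right end of every variable is visible in the data.

**Theorem 13.** *Let $\mathcal T$ be a finite collection of types with a short type witness. Suppose that each type has two shortest words with different last letters. Then the $\mathcal T$-typed patterns are polynomially learnable from positive data, and a pattern with $k$ distinct variables has a characteristic set of at most $k+1$ shortest words.*

*Proof.* We modify the algorithms of [9, 3] as follows.

**Algorithm 1.**

1. *Let $C$ be the set of shortest input words, and let $i$ be their length.*
2. *While $i>0$, do the following.*
   - *If all words of $C$ have the same letter in position $i$, record that letter as a terminal and decrease $i$ by one.*
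   - *Otherwise, consider the types $t$ for which an occurrence of $\omega_1(t)$ ends in position $i$ of some word of $C$. Choose one with $|\omega_1(t)|$ maximal. Record a variable occurrence of type $t$ on that interval, and decrease $i$ by $|\omega_1(t)|$.*
3. *Give two recorded occurrences the same variable exactly when they have the same type and equal contents in every word of $C$. Return the recorded symbols in the order of their positions.*

If the input is empty or no type qualifies in Step 2, the algorithm returns a default pattern. It runs in polynomial time.

Let $p$ be the target. Let $\theta_0$ map each variable of type $t$ to $\omega_1(t)$. For a variable $x$, let $\theta_x$ differ from $\theta_0$ only at $x$, where it uses a shortest word of the type with a different last letter. Let $S_p$ consist of $\theta_0(p)$ and the $k$ words $\theta_x(p)$. On any input between $S_p$ and $L(p)$, we have $S_p\subseteq C\subseteq M(p)$.

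Assume inductively that $i$ is the right end of the interval of a symbol of $p$. If this symbol is a terminal, it is recorded correctly. Suppose it is a variable $x$ of type $t$. Then $\theta_0(p)$ and $\theta_x(p)$ differ in position $i$, and $t$ qualifies because of $\theta_0(p)$. If a type $t'\ne t$ with $|\omega_1(t')|\ge|\omega_1(t)|$ also qualified, a word of $t$ would be a suffix of $\omega_1(t')$. This contradicts Condition 1 if the lengths are equal, and Condition 3 otherwise. So $t$ is chosen, and the induction continues.

In Step 3, occurrences of the same variable are identified. Occurrences of distinct variables $x$ and $y$ of the same type are separated by $\theta_x(p)$. Hence the algorithm returns $p$. □

Neither shortness nor the condition on last letters can be omitted. In Theorem 6 the witness is short, and only $t_1$ violates the condition on last letters. In Theorem 8 the witness words of each type end in different letters, but they are not shortest. Finally, the number of types in Theorem 6 is minimal.

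**Corollary 14.** *If $\mathcal T=\{t\}$ has a short type witness, then the $\mathcal T$-typed patterns are polynomially learnable from positive data.*

*Proof.* Let $\gamma$ be the longest common suffix of the shortest words of $t$. Let $t'$ consist of these words with the suffix $\gamma$ removed. The words of $t'$ have the same positive length and do not all end in the same letter. Any two of them form a short type witness for $\{t'\}$.

Given a target $p$, replace each variable $x$ by $x\gamma$ and give it type $t'$. The resulting pattern $p'$ satisfies $M(p')=M(p)$. Algorithm 1 reads only shortest words, so it recovers $p'$ from any finite subset of $L(p)$ containing $S_{p'}$. Deleting $\gamma$ after each variable occurrence gives $p$. □

## 6 Conclusion

Terminals can make distinct types act almost identically inside a pattern, and type witnesses do not prevent this. Over a fixed finite collection of types, the worst-case size of characteristic sets is $2^{\Theta(n)}$ with a short type witness. It is $2^{\Theta(n\log n)}$ with an arbitrary type witness, the same as with none. A short witness combined with a condition on last letters gives linear size and polynomial time.

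The condition in Theorem 13 is sufficient but, by Corollary 14, not necessary. We have not characterized the polynomially learnable collections. We also leave open whether a single regular type can force the factorial bound.
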